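# Cores of Multiply Monotone Games: Small Lifts and an Approximation Threshold near $k=2l$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grabisch and Tiwary proved that, for fixed $2\le l\le k$, the cone of $k$-additive $l$-monotone games has polynomial extension complexity exactly when $l\ge k-1$. They gave small formulations of the cores of these games in the same range and asked what happens outside it. We show that cores behave quite differently from the cones.

On the positive side, the core has an explicit extended formulation with $O(n^l)$ inequalities if $k\le 3l/2-1$, or if $k\le\min\{l+3,2l-1\}$. For nonnegative games and every $k\le 2l-1$, a formulation of that size approximates the core within a factor depending only on $k$ and $l$.

On the negative side, for every $l\ge2$, every $k\ge 2l+3$ and every constant factor, there are nonnegative games whose cores cannot be approximated within that factor by semidefinite lifts of size less than $2^{n^{\gamma/l^2}}$, for large $n$. Here $\gamma>0$ is absolute. This answers the question of Grabisch and Tiwary negatively, and locates the transition for constant-factor approximation up to three values of $k$.

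## 1 Introduction

A cooperative game on $N=\{1,\dots,n\}$ gives each coalition $S$ a worth $v(S)$, with $v(\emptyset)=0$. Its core $C(v)$ consists of the divisions $x$ of $v(N)$ with $x(S)\ge v(S)$ for all $S$. A $k$-additive game is a polynomial of degree at most $k$, so it has a short description. If it is also $l$-monotone for some $l\ge2$, the greedy algorithm optimizes over its core. Neither fact says whether one small linear program describes the core.

Grabisch and Tiwary [7] showed that the cone of all $k$-additive $l$-monotone games has extension complexity $O(n^k)$ for $l\ge k-1$, and at least $1.5^{n-l}$ for $l\le k-2$. For the core of a single game they obtained size $O(n^k)$ when $l\ge k-1$. Their first open question is whether polynomial size is always possible for smaller $l$.

### 1.1 Our approach

We study exact and approximate descriptions together. For $\rho\ge1$, a *$\rho$-relaxation* of the core is a convex set $P$ with
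$$C(v)\subseteq P\subseteq\{x: x(N)=v(N),\ \rho\,x(S)\ge v(S)\text{ for all }S\}.$$
For nonnegative games, the set on the right is the usual multiplicative approximate core [3]. The only $1$-relaxation is the core itself.

For fixed $2\le l\le k$ we prove three results.

1. **Exact formulations (Theorem 7).** If $k\le 3l/2-1$ or $k\le\min\{l+3,2l-1\}$, the core of every $k$-additive $l$-monotone game has an explicit extended formulation of size $O(n^l)$.
2. **Constant-factor formulations (Theorem 8).** If $k\le 2l-1$, there is a constant $\rho$ such that the core of every nonnegative $k$-additive $l$-monotone game has a $\rho$-relaxation with an explicit extended formulation of size $O(n^l)$.
3. **Hard cores (Theorem 14).** If $k\ge 2l+3$, then for every fixed $\rho\ge1$ and all large $n$, there is a nonnegative $k$-additive $l$-monotone game for which every $\rho$-relaxation needs semidefinite lifts of size at least $2^{n^{\gamma/l^2}}$.

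Thus the cones become hard at $k=l+2$, whereas approximating the cores becomes hard at $k=2l+O(1)$. We do not determine the corresponding point for exact formulations.

The factor two has a simple source. The slack of a core inequality depends on a coalition and on a vertex, and $l$-monotonicity can be used once on each side.

### 1.2 Related work

The closest work is [7], where the core is written as a Minkowski sum of cores of games on at most $k$ players. We factor the slack matrix instead, following Yannakakis [17]. The random slots in Section 3.1 are a form of blossoming [12]. Lemma 5 is related to Markov inequalities for multiply monotone polynomials [2].

Base polytopes of matroids can have exponential extension complexity [13], and Pelleriti and Pokutta [11] gave explicit examples that are also hard for semidefinite lifts. Those results place no bound on the degree of the set function.

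Our lower bound starts from the parity systems of Grigoriev [8] and Schoenebeck [14]. Their variables are hidden using conditional disclosure of secrets [5]. The recursion on square roots in Lemma 13 is due to Kothari and Lin [9], and we adapt it from bit flips to erasures. Controlling the resulting error through uniform marginals follows an idea of [11].

## 2 Preliminaries

We write $[\cdot]$ for the indicator of a condition and $(x)_i=x(x-1)\cdots(x-i+1)$.

### 2.1 Cooperative games

Let $m(T)$ be the Möbius coefficients of $v$, and put
$$F(z)=\sum_T m(T)z^T,\qquad z^T=\prod_{i\in T}z_i.$$
We identify a set with its incidence vector, so $F(S)=v(S)$. Write $\partial_A=\prod_{i\in A}\partial/\partial z_i$.

The game is *$k$-additive* if $\deg F\le k$. It is *$l$-monotone* if $\partial_AF\ge0$ on $\{0,1\}^N$ for all $2\le|A|\le l$; see [7]. By multilinearity, these inequalities then hold on $[0,1]^N$. If $v$ is also nonnegative, they hold for $|A|=1$ too.

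Given an order $\sigma$ of the players, $N_i$ is the set of predecessors of $i$, and $\max$ and $\min$ of a set refer to $\sigma$. The core of a $2$-monotone game is the convex hull of the marginal vectors $x^\sigma$ [15], where
$$x^\sigma_i=\partial_iF(N_i),\qquad x^\sigma(S)=\sum_T m(T)\,[\max T\in S].$$

### 2.2 Linear and semidefinite lifts

The size of an extended formulation is its number of inequalities. A *semidefinite lift* of size $q$ represents a set as a linear image of an affine slice of the cone of $q\times q$ positive semidefinite (psd) matrices. Lower bounds for such lifts apply to linear formulations as well.

**Lemma 1.** *Let $v$ be $k$-additive and $2$-monotone. Let $f_1,\dots,f_q$ be multilinear polynomials of degree at most $k$ that are nonnegative on coalitions. Suppose that for every $\sigma$, the function $S\mapsto\rho x^\sigma(S)-v(S)$ is a nonnegative combination of them. Then*
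$$x(N)=v(N),\qquad \lambda\ge0,\qquad \rho\sum_i x_iz_i-F(z)\equiv\sum_j\lambda_jf_j(z)$$
*is an extended formulation of size $q$ of a $\rho$-relaxation. The polynomial identity amounts to $O(n^k)$ linear equations.*

*Proof.* The projection contains every $x^\sigma$. Substituting $z=S$ gives $\rho x(S)\ge v(S)$. ∎

A function of $S$ is *local* if it is nonnegative and depends on at most $l$ players. Every local function is a nonnegative combination of the $O(n^l)$ indicators $[S\cap A=B]$ with $|A|\le l$. We always include these among the $f_j$.

**Fact 2** ([6]; [1] and [4, Corollary 6.8]). *Suppose a convex set has a semidefinite lift of size less than $q$. Let $M$ be the matrix of slacks of finitely many valid inequalities at finitely many of its points. Then $M_{ij}=\operatorname{tr}(A_iB_j)$ for $q\times q$ psd matrices with operator norms $\|A_i\|\le1$ and $\|B_j\|\le q\max M$.*

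### 2.3 Functions on the cube

Norms of functions refer to the uniform measure. The operator $T_t$ multiplies the Fourier coefficient $\hat f(S)$ by $e^{-t|S|}$. It is a contraction in $L_\infty$.

**Fact 3** (Mendel and Naor [10, Theorem 5.1]). *There are absolute constants $a_0,c_0>0$ and $b_0\ge1$ such that, for $0<t\le1$ and every $h$ with no Fourier terms of degree less than $D$,*
$$\|T_th\|_{4/3}\le c_0e^{-a_0Dt^{b_0}}\|h\|_{4/3}.$$

By duality, every $T_tf$ is within $c_0e^{-a_0Dt^{b_0}}\|f\|_4$ in $L_4$ of a polynomial of degree at most $D$.

A *pseudo-expectation* of degree $4D$ is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $4D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le2D$. It is nonnegative on nonnegative functions of at most $2D$ variables, and $(\tilde{\mathbb E}g)^2\le\tilde{\mathbb E}g^2$. It *satisfies* an equation if it vanishes on the indicator that the equation is violated.

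**Fact 4** ([8, 14]). *Fix $\Delta$. With probability $1-o(1)$, a system of $\Delta n_0$ random equations over $\mathbb F_2$, each in three of $n_0$ variables, is satisfied by a pseudo-expectation of degree $\Omega(n_0)$.*

## 3 Small lifts of the core

### 3.1 The exact case

Put $d=k-l$. Call an integer $s\ge0$ *admissible* if $s\ge d+1$ or $d\le3$.

#### An inequality for polynomials

**Lemma 5.** *Let $s\ge1$ be admissible and $0\le i\le s$. If $p(t)=\sum_{j=0}^dp_jt^j$ is nonnegative on $[0,1]$, then*
$$\sum_j p_j\binom{s+j}{j}^{-1}\left(1-\frac{(d-j)_i}{(s+d)_i}\right)\ge0.$$

*Proof.* Let $\mathbb E_{a,b}$ denote expectation over independent standard gamma variables $X,Y$ of shapes $a,b$, and let $\partial=\partial/\partial X$. Then $Z=X+Y$ is gamma of shape $a+b$. It is independent of $t=Y/Z$, whose density is proportional to $t^{b-1}(1-t)^{a-1}$.

For $h=\sum_jp_jY^j(X+Y)^{d-j}$ we obtain
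$$\mathbb E_{s,1}\partial^ih=\frac{(s+d)!}{s!}\sum_jp_j\binom{s+j}{j}^{-1}\frac{(d-j)_i}{(s+d)_i}.$$
So the claim is $\mathbb E_{s,1}\partial^ih\le\mathbb E_{s,1}h$.

By the Markov–Lukács theorem [16], $h$ is a sum of forms $X^\alpha Y^\beta f^2$ of degree $d$, with $\alpha,\beta\in\{0,1\}$. A factor $Y$ changes $b$ from $1$ to $2$. For a factor $X$, integration by parts gives
$$\mathbb E_{s,b}\partial^i(X\phi)=(s-i)\,\mathbb E_{s+1,b}\partial^i\phi+i\,\mathbb E_{s+1,b}\partial^{i-1}\phi.$$
It therefore suffices to prove
$$\mathbb E_{a,b}\partial^i(f^2)\le\mathbb E_{a,b}f^2\qquad(i\le s)\tag{1}$$
for $a\ge s$, $b\in\{1,2\}$ and forms $f$ of degree $\nu$ with $e:=2\nu+b-1\le d$. We drop the subscripts and assume $\nu\ge1$.

If $d\le3$, then $f=cX+c'Y$ and $\operatorname{Var}f\ge ac^2$. For $i=1$, we have $2c\,\mathbb Ef\le c^2+(\mathbb Ef)^2\le\mathbb Ef^2$. For $i=2$, we have $a\ge2$ and so $2c^2\le\mathbb Ef^2$. Higher derivatives vanish.

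Otherwise $a\ge e+1$. Write $f=Z^\nu J(t)$, so that $\partial f=Z^{\nu-1}(\nu J-tJ')$. Integration by parts gives
$$-2\,\mathbb E[t(1-t)JJ']=\mathbb E[(b-(a+b)t)J^2].$$
The Jacobi operator for the weight $t^b(1-t)^{a-1}$ has eigenvalues $j(j+a+b)$ [16], so
$$\mathbb E[t^2(1-t)J'^2]\le\nu(\nu+a+b)\,\mathbb E[tJ^2].$$
Together these give $\mathbb E[(1-t)(\nu J-tJ')^2]\le\nu(\nu+b)\,\mathbb EJ^2$. Since $\mathbb EZ^{2\nu}=(a+e)\,\mathbb EZ^{2\nu-1}$,
$$\mathbb E[X(\partial f)^2]\le\frac{\nu(\nu+b)}{a+e}\mathbb Ef^2\le\frac{e(e+2)}{4(2e+1)}\mathbb Ef^2\le\frac{2e+3}{16}\mathbb Ef^2.$$
The same bound holds for $g=\partial f$, with $e-2$ in place of $e$. Integrating by parts once more,
$$a\,\mathbb Eg^2=\mathbb E[Xg^2]-2\,\mathbb E[Xg\,\partial g]\le\tfrac32\mathbb E[Xg^2]+2\,\mathbb E[X(\partial g)^2]\le\frac{3(2e+3)}{32}\mathbb Ef^2+\frac{2e-1}{8}\mathbb Eg^2.$$
As $a\ge e+1$, this yields $\mathbb E(\partial f)^2\le\frac14\mathbb Ef^2$. Iterating, $\mathbb E(\partial^jf)^2\le4^{-j}\mathbb Ef^2$. Leibniz's rule and Cauchy–Schwarz now give (1). ∎

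For a multilinear $G=\sum_Tg_Tz^T$ of degree at most $s+d$ and sets $X,Y\subseteq N$, define
$$\psi_s(u)=1-\frac{(d)_u}{(s+d)_u},\qquad \Psi_s(G;Y,X)=\sum_{T\subseteq Y}g_T\,\psi_s(|T\cap X|).$$

**Lemma 6.** *Let $s$ be admissible, and let the derivatives of $G$ of orders $1,\dots,s$ be nonnegative on $[0,1]^N$. Then*
$$\Psi_s(G;Y,X)=\sum_{1\le|A|\le s}c_{A,|A\cap X|}(Y),$$
*where the $c_{A,i}$ are polynomials of degree at most $s+d$, independent of $X$ and nonnegative on coalitions.*

*Proof.* The case $s=0$ is trivial. For $1\le|A|<s$ put $c_{A,i}(Y)=g_A\psi_s(i)[A\subseteq Y]$, which is nonnegative. For $|A|=s$ put
$$c_{A,i}(Y)=\sum_{A\subseteq T\subseteq Y}g_T\binom{|T|}{s}^{-1}\left(1-\frac{(s+d-|T|)_i}{(s+d)_i}\right).$$
This vanishes unless $A\subseteq Y$. In that case it is nonnegative by Lemma 5 with $p(t)=\partial_AG(tY)$.

It remains to compare the coefficients of $g_T$ for $r=|T|\ge s$. Embed $T$ in a set $\Omega$ of size $s+d$. Choose independently and uniformly an $s$-set $W\subseteq\Omega$, an $s$-set $A\subseteq T$ and an $r$-set $T'\subseteq\Omega$.

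The sets $W\cap T$ and $A\cap T'$ have the same law: both laws are invariant under permutations of $T$, and the sizes have the same hypergeometric distribution. The first set meets $X$ with probability $\psi_s(|T\cap X|)$. Given $A$, the second does so with probability $1-(s+d-r)_i/(s+d)_i$, where $i=|A\cap X|$. ∎

#### Splitting the slack

**Theorem 7.** *Fix $2\le l\le k$ with $k\le 3l/2-1$ or $k\le\min\{l+3,2l-1\}$. The core of a $k$-additive $l$-monotone game has an extended formulation of size $O(n^l)$, computable in polynomial time from the Möbius coefficients.*

*Proof.* Under either hypothesis, $d\le l-1$ and every $s\ge l-d-1$ is admissible. Fix an order $\sigma$.

Take $k$ slots, of which $l$ are *active*. Place the elements of a set $T$, with $|T|\le k$, in distinct slots uniformly at random. The *pivot* is the last element of $T$ that lies in an active slot. Mark a random $d$ of the other $l-1$ active slots, and obtain $T^*$ from $T$ by deleting the elements in marked slots. If there is no pivot, let $T^*=T$. Put
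$$U(S)=\sum_Tm(T)\Pr[T^*\subseteq S].$$
We decompose $U-v$ and $x^\sigma-U$ separately.

*The first difference.* Sets $T\subseteq S$ contribute nothing to $U(S)-v(S)$. Suppose $B=T\setminus S$ is nonempty, and let $X_B$ be the set of players after $\max B$. Then $T^*\subseteq S$ exactly when all of $B$ is active, some element of $T\cap X_B$ is active, and the slots of $B$ are marked. Hence
$$U(S)-v(S)=\sum_{1\le|B|\le d}\frac{(l)_{|B|}\,(d)_{|B|}}{(k)_{|B|}\,(l-1)_{|B|}}\,[S\cap B=\emptyset]\;\Psi_{l-|B|}(\partial_BF;S,X_B).$$
Apply Lemma 6 to each $\partial_BF$. The right side becomes a nonnegative combination of the functions $[S\cap B=\emptyset]\,c_{A,i}(S)$ with $|A|+|B|\le l$. These $O(n^l)$ functions are nonnegative, have degree at most $k$, and do not depend on $\sigma$.

*The second difference.* Call the pivot together with the later elements of $T$ the *tail*. A given final segment $B$ of $T$ is the tail with probability $\theta_{|B|}=l\,(d)_{|B|-1}/(k)_{|B|}$. Conditionally on this, $T\setminus B$ is placed uniformly in $k-|B|$ slots, of which $d$ are marked. With $z=S$, we have
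$$z_{\max T}-z^{T^*}=(z_{\max B}-z^B)+z^B(1-z^{T^*\setminus B}).$$
Taking expectations and summing over $T$ gives
$$\begin{aligned}x^\sigma(S)-U(S)={}&\sum_{1\le|T|\le d}\frac{(d)_{|T|}}{(k)_{|T|}}\,m(T)\,(z_{\max T}-z^T)\\&+\sum_{1\le|B|\le d+1}\theta_{|B|}\,\partial_BF(N_{\min B})\,(z_{\max B}-z^B)\\&+\sum_{1\le|B|\le d+1}\theta_{|B|}\,z^B\,\Psi_{l-|B|}(\partial_BF;N_{\min B},N\setminus S),\end{aligned}$$
where the first line covers placements without a pivot.

In the first two lines, singleton terms vanish and all other terms are local by $l$-monotonicity. The third line is a sum of local functions by Lemma 6, now with $S$ in the last argument. Lemma 1 with $\rho=1$ completes the proof. ∎

In this range, membership, validity, separation and optimization over the core can therefore be handled by explicit linear programs, as described in [7].

### 3.2 The approximate case: $k\le 2l-1$

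**Theorem 8.** *Fix $2\le l\le k\le 2l-1$. There is $\rho=\rho(k,l)$ such that the core of every nonnegative $k$-additive $l$-monotone game has a $\rho$-relaxation with an extended formulation of size $O(n^l)$, computable in polynomial time.*

*Proof.* For $|A|=l$ put
$$R_A(z)=l\int_0^1(1-t)^{l-1}\partial_AF(tz)\,dt=\sum_{T\supseteq A}\binom{|T|}{l}^{-1}m(T)\,z^{T\setminus A}.$$
This is nonnegative on the cube, and $F=\sum_{|A|<l}m(A)z^A+\sum_{|A|=l}z^AR_A$. Fix $\sigma$ and set
$$U=\sum_{|A|<l}m(A)z^A+\sum_{|A|=l}z_{\max A}R_A.$$
Then $U-F$ is a sum of functions $(z_j-z^A)R_A$ with $j\in A$. There are $O(n^l)$ such functions, all nonnegative and independent of $\sigma$.

Write $U=\sum_Bu_Bz^B$. Since $k-l+1\le l$, only sets with $1\le|B|\le l$ occur, and
$$u_B=[\,|B|<l\,]\,m(B)+\binom{|B|+l-1}{l}^{-1}\sum_{j\in B}\bigl(\text{coefficient of }t^{l-1}\text{ in }\partial_BF(tN_j)\bigr).$$
Each $\partial_BF(tN_j)$ is nonnegative on $[0,1]$. By equivalence of norms on polynomials of degree at most $k$, there is $c=c(k)$ with
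$$|u_B|\le[\,|B|<l\,]\,m(B)+c\sum_{j\in B}\int_0^1\partial_BF(tN_j)\,dt.$$

Sum this over all $B$ with $|B|\le l$ and $\max B=i$. Only coefficients $m(T)$ with $\max T=i$ occur on the right. The weight of $m(T)$ is determined by the ordered set $T$, and thus by $|T|$. So
$$\sum_{\max B=i}|u_B|\le\sum_{r=1}^kc_r\sum_{\max T=i,\ |T|=r}m(T),$$
with constants $c_r$ depending only on $k$ and $l$.

The inner sum is the coefficient of $t^{r-1}$ in $\partial_iF(tN_i)$, a polynomial that maps $[0,1]$ into $[0,x_i^\sigma]$. Equivalence of norms gives $\sum_{\max B=i}|u_B|\le\rho x_i^\sigma$ for some $\rho=\rho(k,l)\ge1$. Consequently
$$\rho\sum_ix_i^\sigma z_i-U=\sum_i\Bigl(\rho x_i^\sigma-\sum_{\max B=i}|u_B|\Bigr)z_i+\sum_B\bigl(|u_B|z_{\max B}-u_Bz^B\bigr)$$
is a sum of local functions. Apply Lemma 1. ∎

## 4 The hard case: $k\ge 2l+3$

We build a game with two families of coalitions. Those in the first family have worth bounded away from zero. For each coalition in the second, some core point pays all its members very little. A pseudo-solution of a parity system then makes coalitions of the first kind appear to be contained in those of the second, and a small lift cannot detect the contradiction.

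Fix $l\ge2$, $\rho\ge1$ and a constant $\eta\in(0,1)$, to be chosen later. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all three. The constants $C$ and $C'$ will depend on $l$ only.

#### A system of equations

**Lemma 9.** *For large $n_0$ there is a system $E$ of equations*
$$\zeta_{u_1(c)}+\zeta_{u_2(c)}+\zeta_{u_3(c)}=r_c\qquad(c\in E)$$
*over $\mathbb F_2$ in $n_0$ variables, together with $O(1)$ permutations $\pi_j$ of $E$, such that:*

- *(a) each variable occurs in $O(1)$ equations;*
- *(b) $\bigl|\mathbb E_c(-1)^{r_c}\prod_{i=1}^3g_i(u_i(c))\bigr|\le\eta$ for all $g_1,g_2,g_3$ with values in $[-1,1]$;*
- *(c) a pseudo-expectation $\tilde{\mathbb E}$ of degree $4D$, with $D=\Omega(n_0)$, satisfies $E$;*
- *(d) the images under the $\pi_j$ of any set of at least $\eta|E|$ equations cover all but at most $\eta|E|$ equations.*

*Proof.* Take $\Delta n_0$ random equations, with $\Delta$ large. It suffices to check (b) for sign functions. Hoeffding's inequality and a union bound over $8^{n_0}$ choices give (b) with $\eta/4$, with high probability. Fact 4 gives (c).

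Delete all equations containing a variable that occurs more than $\Delta'$ times. For a large constant $\Delta'$, Markov's inequality shows that with probability at least $1/2$ this removes at most an $\eta/4$ fraction. Then (a), (b) and (c) hold.

A random permutation maps no element of one given set into another, both of size at least $\eta|E|$, with probability at most $e^{-\eta^2|E|}$. There are at most $4^{|E|}$ pairs of sets, so $\lceil2/\eta^2\rceil$ random permutations satisfy (d) with positive probability. ∎

#### Hiding the variables

Let $V_c$ be the set of variables in the equations $\pi_j(c)$, and let $\Gamma(c)$ be the set of equations meeting $V_c$. Call $c$ and $c'$ *close* if $\Gamma(c)\cap\Gamma(c')\ne\emptyset$. Each equation is close to $O(1)$ others.

Let $\Sigma=\mathbb F_2\times\mathbb F_2^{h_1}\times\mathbb F_2^{h_2}$, and call its three factors levels $0$, $1$ and $2$. A *key* $b$ consists of *pads* $\mu_{c,1},\mu_{c,2}\in\Sigma$ for all $c\in E$. It determines *secrets* $\kappa_c=\kappa_c(b)\in\Sigma$ as follows.

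- Level $0$ of $\kappa_c$ is $1$.
- Level $1$ lists level $0$ of the pads of all equations in $\Gamma(c)$.
- Level $2$ lists levels $0$ and $1$ of the pads and secrets of all equations close to $c$.

We choose $h_1,h_2=O(1)$ large enough and fill unused positions with zeros. Each level of a secret depends only on lower levels of the pads. Put $\mu_{c,3}=\mu_{c,1}+\mu_{c,2}+r_c\kappa_c$.

A *label* consists of a variable $u$ and one *share* in $\Sigma$ for each equation containing $u$. There are $O(n_0)$ labels. For a key $b$ and a bit $\xi$, the label $y_u^b(\xi)$ has $c$-share $\mu_{c,i}+\xi\kappa_c$, where $u=u_i(c)$. Let $L_b$ be the set of all labels $y_u^b(\xi)$.

A *triple for $c$* consists of one label for each variable of $c$. It is *odd* if the sum of its three $c$-shares has level $0$ equal to $1$. For the labels $y^b_{u_i(c)}(\xi_i)$, this sum is
$$(r_c+\xi_1+\xi_2+\xi_3)\,\kappa_c(b).\tag{2}$$
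In particular, an odd triple for $c$ in $L_b$ determines $\kappa_c(b)$.

A set $\Lambda$ of labels is *consistent* if each subset of at most four of its labels lies in some $L_b$. It then has at most two labels per variable. Let $E_\Lambda$ be the set of equations that have an odd triple in $\Lambda$.

**Lemma 10.** *If $\Lambda$ is consistent and $|E_\Lambda|\ge\eta|E|$, then for all $f_1,f_2,f_3:\Lambda\to[-1,1]$,*
$$\Bigl|\mathbb E_c\sum_{\lambda}(-1)^{[\lambda\text{ odd}]}f_1(\lambda_1)f_2(\lambda_2)f_3(\lambda_3)\Bigr|\le24\eta,$$
*where $\lambda$ ranges over the triples for $c$ in $\Lambda$.*

*Proof.* For each $c\in E_\Lambda$, fix an odd triple in $\Lambda$ and a key $b^c$ whose label set contains it. By consistency and (2), every label of $\Lambda$ lies in some $L_b$ with $\kappa_c(b)=\kappa_c(b^c)$.

Let $c,c'\in E_\Lambda$ be close. Apply this observation to each label of the triple fixed for $c'$. By the definition of level $2$, its $c'$-share agrees on levels $0$ and $1$ with $\mu_{c',i}(b^c)+\xi_i\kappa_{c'}(b^c)$, for some bit $\xi_i$. Add the three shares. Since the triple is odd, (2) shows that $\kappa_{c'}(b^{c'})$ and $\kappa_{c'}(b^c)$ agree on level $1$. So $b^c$ and $b^{c'}$ have the same level-$0$ pads on $\Gamma(c')$.

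Hence there is one key $b^*$ whose level-$0$ pads agree with those of $b^c$ on $\Gamma(c)$, for every $c\in E_\Lambda$.

Let $\ell\in\Lambda$ be a label of a variable $u\in V_c$, with $c\in E_\Lambda$. By the first paragraph and the definition of level $1$, its shares agree on level $0$ with those of $y_u^{b^*}(\xi(\ell))$, for some bit $\xi(\ell)$. Put $\xi(\ell)=0$ for all other labels.

By (d), for all but at most $\eta|E|$ equations $c$, every triple for $c$ in $\Lambda$ has parity $r_c+\sum_i\xi(\lambda_i)$. Using this expression for all equations changes the average by at most $16\eta$. The resulting average is at most $8\eta$ in absolute value, by (b) with
$$g_i(u)=\tfrac12\sum_{\ell\in\Lambda\text{ a label of }u}(-1)^{\xi(\ell)}f_i(\ell).\qquad∎$$

#### From labels to a game

Let $K=2l+3$. Call $1,\dots,K$ *types*, and let $\mathcal H$ be the family of all $3$-sets of types. A subfamily is *thin* if some set of at most $l$ types meets all its members. Any $2l$ types miss some $3$-set, so $\mathcal H$ is not a union of two thin families. This is the reason for the degree $2l+3$.

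For $H,\beta\subseteq\mathcal H$, put $\chi_H(\beta)=(-1)^{|H\cap\beta|}$.

**Lemma 11.** *Some linear combination $\Theta$ of the $\chi_H$ with $H$ not thin satisfies $\Theta(\beta)=[\beta=\emptyset]$ for all thin $\beta$.*

*Proof.* We show that the values on thin families can be prescribed arbitrarily. Otherwise some nonzero $g$, supported on thin families, is orthogonal to all these characters. Choose $H$ maximal with $\hat g(H)\ne0$. Then $H$ is thin.

The restriction of $g$ to the subcube $\beta\supseteq\mathcal H\setminus H$ has top coefficient $\hat g(H)$, so it is nonzero. Thus some thin $\beta$ satisfies $\beta\cup H=\mathcal H$, a contradiction. ∎

A *player of type $j$* consists of $j$ and one label for each $e\in\mathcal H$ containing $j$. There are $n=O(n_0^\tau)$ players, where $\tau=\binom{K-1}{2}\le4l^2$.

A *placement* is a tuple $\mathbf c=(c_e)_{e\in\mathcal H}$ of equations. A player of type $j$ *fits* $\mathbf c$ if, for each $e\ni j$, its $e$-label belongs to the variable $u_i(c_e)$, where $j$ is the $i$-th smallest element of $e$. Fitting players $p_1,\dots,p_K$, one of each type, supply a triple for every $c_e$. Let $\beta(\mathbf c,p)$ be the family of those $e$ whose triple is odd.

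For a uniformly random placement, define
$$F_0(z)=\mathbb E_{\mathbf c}\sum_{p_1,\dots,p_K\text{ fit }\mathbf c}\Theta(\beta(\mathbf c,p))\,z_{p_1}\cdots z_{p_K},\qquad w_A=\Pr_{\mathbf c}[\text{all players of }A\text{ fit }\mathbf c].$$
Write $w_p=w_{\{p\}}$. Let $Y_b$ be the coalition of players all of whose labels lie in $L_b$.

**Lemma 12.** *There is a nonnegative $K$-additive $l$-monotone game $v$, with polynomial $F$, such that $v(N)\le n^{O(1)}$ and $F-F_0$ has nonnegative coefficients. For every key $b$, its core contains a point $x^b\ge0$ with $x_p^b\le C'\eta w_p$ for all $p\in Y_b$.*

*Proof.* Let $|A|\le l$, and suppose that all labels of the players in $Z\cup A$ lie in a consistent set $\Lambda$. We claim that
$$\partial_AF_0(Z)\ge-C\eta w_A,\qquad\text{and}\qquad|\partial_AF_0(Z)|\le C\eta w_A\ \text{ if }|E_\Lambda|\ge\eta|E|.\tag{3}$$

We may assume that the players of $A$ have distinct types, since otherwise the derivative vanishes. Let $J$ be their set of types, and condition on the $c_e$ with $e\cap J\ne\emptyset$. These decide whether $A$ fits, which has probability $w_A$. The other $c_e$ remain independent and uniform. Each placement contributes at most $8^{|\mathcal H|}$ nonzero terms.

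Suppose first that $|E_\Lambda|<\eta|E|$. A term can be negative only if $\beta$ is not thin. Then some $e\in\beta$ misses $J$, and $c_e\in E_\Lambda$. This has conditional probability at most $|\mathcal H|\eta$, which proves the first bound in this case.

Now suppose that $|E_\Lambda|\ge\eta|E|$. For each character $\chi_H$ in $\Theta$, choose $e\in H$ missing $J$. Fix all other equations of the placement and their triples. What remains is, up to a factor $0$ or $\pm1$, an average of the kind in Lemma 10: the function $f_i$ indicates whether the player completed by $\lambda_i$ belongs to $Z$. Summing over the characters and the fixed triples proves (3), with $C$ depending only on $l$.

Let $\mathcal N$ consist of the coalitions $T$ with $l\le|T|\le l+4$ whose labels form an inconsistent set. Let $\omega\le n^{O(1)}$ be the sum of the absolute coefficients of $F_0$. Define
$$F=F_0+C\eta\sum_{|A|=l}w_Az^A+\omega\sum_{T\in\mathcal N}z^T.$$
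Its degree is at most $K$, and $F(N)\le n^{O(1)}$.

Let $|A|=l$. If the labels of $Z\cup A$ are consistent, then $\partial_AF(Z)\ge0$ by (3). Otherwise at most four players witness the inconsistency, so some $T\in\mathcal N$ satisfies $A\subseteq T\subseteq Z\cup A$. It contributes $\omega$, and again $\partial_AF(Z)\ge0$.

All derivatives of order less than $l$ vanish at $0$. By downward induction they are nonnegative on the cube. Thus $v$ is nonnegative and $l$-monotone.

Let $x^b$ be the marginal vector of an order that starts with $Y_b$. Since $E_{L_b}=E$, (3) bounds the contribution of $F_0$ to $x_p^b$ by $C\eta w_p$, for $p\in Y_b$. At most $K2^\tau$ players of $Y_b$ fit any placement, so the second summand contributes at most $C\eta(K2^\tau)^lw_p$. The third contributes nothing. ∎

#### Erasures and sums of squares

Put $\gamma_0=1/(2b_0+2)$ and $R=\lfloor D^{\gamma_0}\rfloor$, with $b_0$ from Fact 3.

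**Lemma 13.** *Fix $\delta\in(0,1)$ and let $D$ be large. For bit strings $a$ of any given length, there is a random set $I$ of coordinates, missing each coordinate with probability at most $\delta$, with the following property.*

*Let $Q_I(a)$ be $q\times q$ psd matrices of norm at most $1$, where $Q_I$ depends only on the bits in $I$. Then there is a nonnegative combination $Q'$ of squares of symmetric matrix polynomials of degree at most $D$ such that every entry of $\mathbb E_IQ_I-Q'$ has $L_2$ norm at most $7qR2^{-R}$.*

*Proof.* Put $\varepsilon=\delta/R$. Let $I_0$ contain all coordinates, and obtain $I_{j+1}$ from $I_j$ by deleting each coordinate independently with probability $\varepsilon$. Take $I=I_R$.

Starting from $Q^{(R)}=Q$, define backwards
$$G_{j,J}=\mathbb E\Bigl[\bigl(Q^{(j+1)}_{I_{j+1}}\bigr)^{1/2}\Bigm|I_j=J\Bigr],\qquad Q^{(j)}_J=\mathbb E\bigl[Q^{(j+1)}_{I_{j+1}}\bigm|I_j=J\bigr]-G_{j,J}^2.$$
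Both depend only on the bits in $J$. For a random symmetric matrix $X$ with spectrum in $[0,2c]$, we have
$$0\preceq\mathbb EX^2-(\mathbb EX)^2\preceq\mathbb E(X-c\,\mathrm{Id})^2\preceq c^2\,\mathrm{Id}.$$
So each $Q^{(j)}_J$ is psd of norm at most $4^{j-R}$. Telescoping gives
$$\mathbb E_IQ_I=\sum_{j<R}\mathbb E\,G_{j,I_j}^2+Q^{(0)}_{I_0}.\tag{4}$$

Let $g$ be an entry of some $G_{j,J}$. It is an average of functions bounded by $1$, each depending only on the bits in $I_{j+1}$. A given set $S$ lies in $I_{j+1}$ with conditional probability at most $e^{-\varepsilon|S|}$. Cauchy–Schwarz and Parseval therefore give
$$\|g\|_\infty\le1,\qquad\sum_Se^{\varepsilon|S|}\hat g(S)^2\le1.$$

Put $t=\varepsilon/(16R)$ and $g_1=(1-T_t)^Rg$. Then
$$\|g_1\|_\infty\le2^R,\qquad\|g_1\|_2\le\max_{u\ge0}(tu)^Re^{-\varepsilon u/2}\le8^{-R},$$
so $\|g_1\|_4\le2^{-R}$. Also $g-g_1=T_tf$ with $\|f\|_\infty\le2^R$. Since $Dt^{b_0}\ge(\delta/16)^{b_0}R^2$, Fact 3 shows that, for large $D$, the function $g$ is within $2^{1-R}$ in $L_4$ of a polynomial of degree at most $D$.

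Replace all entries by such polynomials, preserving symmetry. By Hölder's inequality, each entry of $G_{j,J}^2$ changes by at most $6q2^{-R}$ in $L_2$. Substitute in (4) and discard the last term. ∎

#### The lower bound

**Theorem 14.** *There is an absolute constant $\gamma>0$ with the following property. Fix $l\ge2$, $k\ge2l+3$ and $\rho\ge1$. For all sufficiently large $n$, there is a nonnegative $k$-additive $l$-monotone game on $n$ players such that every semidefinite lift of every $\rho$-relaxation of its core has size at least $2^{n^{\gamma/l^2}}$. In particular, this holds for the core itself.*

*Proof.* Use the game of Lemma 12, with $\eta\le1/(4\rho KC')$.

*The coalitions.* Let $a=(a_{c,1},a_{c,2})_{c\in E}$ have entries in $\Sigma$, and view it as a bit string. Put $a_{c,3}=a_{c,1}+a_{c,2}$. Give each variable $u$ the label whose $c$-share is $a_{c,i}$, where $u=u_i(c)$. No triple of these labels is odd.

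Let $S(a)$ consist of the players that use only these labels. Exactly one player of each type in $S(a)$ fits each placement, so
$$\sum_{p\in S(a)}w_p=K.\tag{5}$$

For a set $I$ of bit positions, a variable *survives* if $I$ contains all $O(1)$ bits that define its label. Let $S(a,I)\subseteq S(a)$ consist of the players that use only surviving variables. This coalition depends only on $I$ and the bits in $I$.

Since $\Theta(\emptyset)=1$, the value $F_0(S(a,I))$ is the probability that all variables of a random placement survive. It does not depend on $a$. Choose the constant $\delta$ in Lemma 13 small enough that
$$\mathbb E_IF_0(S(a,I))\ge\tfrac12.\tag{6}$$
Define the average slack
$$M_b(a)=\mathbb E_I\bigl[\rho\,x^b(S(a,I))-v(S(a,I))\bigr].$$
It has degree $O(1)$ in $a$.

*A functional.* For a key $b$ and an assignment $\zeta$, let $a(b,\zeta)$ have entries
$$a_{c,i}=\mu_{c,i}+\zeta_{u_i(c)}\kappa_c(b)\qquad(i=1,2).$$
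For fixed $b$, each bit depends on at most one variable of $\zeta$. For fixed $\zeta$, the map $b\mapsto a(b,\zeta)$ is a bijection, because the pads can be recovered level by level.

For $f$ of degree at most $2D$, put $W_bf=\tilde{\mathbb E}_\zeta f(a(b,\zeta))$. Averaging over uniform keys gives
$$\mathbb E_b(W_bf)^2\le\tilde{\mathbb E}_\zeta\,\mathbb E_bf(a(b,\zeta))^2=\|f\|_2^2.\tag{7}$$

*The functional is negative on the slack.* Let $a=a(b,\zeta)$. If $\zeta$ satisfies all equations containing $u$, then the label that $a$ gives to $u$ is $y_u^b(\zeta_u)$. Let $\nu_p(\zeta)$ count the violated equations that contain a variable used by the player $p$. If $p\in S(a)$ and $\nu_p(\zeta)=0$, then $p\in Y_b$. Hence, by Lemma 12,
$$x_p^b\,[p\in S(a,I)]\le C'\eta w_p\,[p\in S(a)]+x_p^b\,\nu_p(\zeta).$$

For fixed $b$ and $I$, this inequality involves $O(1)$ variables of $\zeta$, so $\tilde{\mathbb E}$ preserves it. Also $\tilde{\mathbb E}\nu_p=0$. Summing over $p$ and using (5) gives
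$$\tilde{\mathbb E}\,x^b(S(a,I))\le KC'\eta.$$
Each term of $F-F_0$, evaluated at $S(a,I)$, is likewise a nonnegative function of $O(1)$ variables. Together with (6), this yields
$$W_bM_b\le\rho KC'\eta-\tfrac12\le-\tfrac14\qquad\text{for every }b.\tag{8}$$

*A small lift makes it almost nonnegative.* Suppose a $\rho$-relaxation has a semidefinite lift of size $q-1$. By Fact 2,
$$\rho x^b(S)-v(S)=\operatorname{tr}(A_SB_b),\qquad\|A_S\|\le1,\quad\|B_b\|\le q\rho v(N).$$
Apply Lemma 13 to $Q_I(a)=A_{S(a,I)}$. Let $Q''$ be the part of $\mathbb E_IQ_I-Q'$ of degree at most $2D$. Both $M_b$ and $Q'$ have degree at most $2D$, so
$$M_b=\operatorname{tr}(Q'B_b)+\operatorname{tr}(Q''B_b).$$

For symmetric $G$ we have $\operatorname{tr}(G^2B_b)=\|GB_b^{1/2}\|_F^2$. Hence the first summand is a sum of squares of polynomials of degree at most $D$, and $W_b$ is nonnegative on it. Truncation does not increase $L_2$ norms, so applying (7) to each of the $q^2$ entries of $Q''$ gives
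$$\mathbb E_bW_bM_b\ge-7q^4\rho\,v(N)\,R\,2^{-R}.$$
Comparing with (8), we obtain $q^4\ge2^R/n^{O(1)}$.

Given a large $n$, choose $n_0=\Theta(n^{1/\tau})$ so that the construction has at most $n$ players, and add null players. The slack entries used above are unchanged. Then $R=\Omega(n^{\gamma_0/(4l^2)})$, and the theorem follows with $\gamma=\gamma_0/5$. ∎

## 5 Discussion and open directions

For fixed $k$ and $l$, cores of nonnegative $k$-additive $l$-monotone games have compact constant-factor relaxations when $k\le2l-1$, and in general do not when $k\ge2l+3$. Three questions remain.

1. **The remaining degrees.** Our results do not decide constant-factor approximation for $k\in\{2l,2l+1,2l+2\}$. This includes $4$-additive supermodular games.
2. **The exact threshold.** For large $l$, it lies between about $3l/2$ and $2l$. The identities in the proof of Theorem 7 hold for all $k\le2l-1$, and the further restriction comes only from Lemma 5.
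3. **The size of hard cores.** The bound of Theorem 14 is stretched exponential. Can a core of fixed degree require size $2^{\Omega(n)}$?

## References

1. J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.
2. T. Erdélyi. Markov–Nikolskii type inequality for absolutely monotone polynomials of order $k$. *J. Anal. Math.* 112, 2010.
3. U. Faigle, W. Kern. On some approximately balanced combinatorial cooperative games. *Z. Oper. Res.* 38, 1993.
4. H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson, R. Thomas. Positive semidefinite rank. *Math. Program.* 153, 2015.
5. Y. Gertner, Y. Ishai, E. Kushilevitz, T. Malkin. Protecting data privacy in private information retrieval schemes. *J. Comput. Syst. Sci.* 60, 2000.
6. J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
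7. M. Grabisch, H. R. Tiwary. Polyhedral methods for cooperative games: small lifts and hard faces. arXiv:2609.24593, 2026.
8. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* 259, 2001.
9. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
10. M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.
11. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
12. L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design* 6, 1989.
13. T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.
14. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.
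15. L. S. Shapley. Cores of convex games. *Int. J. Game Theory* 1, 1971.
16. G. Szegő. *Orthogonal Polynomials.* AMS, 4th edition, 1975.
17. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
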